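\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Fcal}{{\mathcal F}}
\newcommand{\Ccal}{{\mathcal C}}
\newcommand{\Lcal}{{\mathcal L}}
\newcommand{\Hf}{{\mathfrak H}}
\newcommand{\Vs}{{\mathsf V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Volatility control under coloured Gaussian noise:\\ the critical delay and its effective Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
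\maketitle

\begin{abstract}
We study the control of $\dot X_t=b(X_t,\alpha_{t-d})+\sigma(X_t,\alpha_{t-d})\eta_t$, where $\eta$ is a Gaussian moving average that approximates white noise on a time scale $\eps$. The coefficients are bounded and regular, the action set is compact, and the squared kernel of the noise has a finite second moment. When $\eps$ and $d$ vanish together, the problem is governed by the standard deviation $\kappa_\eps$ of the forecast of the noise at lead $d$. If $\kappa_\eps$ stays bounded, the value is asymptotic to the solution of an effective Bellman equation, whose Hamiltonian is an ergodic control problem driven by the forecast. If $\kappa_\eps\to\infty$ and a controllability condition holds, the value collapses to that of a controller who can move the state instantly. For Ornstein--Uhlenbeck noise the transition takes place at $d=\frac\eps2\log\frac1\eps+y\eps$, $y\in\R$. For this noise we also find the limit of the one-asset Markowitz problem with unbounded positions: in the critical window, the squared risk premium $\lambda^2$ is replaced by $\lambda^2+2e^{-2y}$.
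\end{abstract}

\tableofcontents

\section{Introduction}

Decisions take time to be executed, and a large literature is devoted to the resulting stochastic control problems. We may mention, by theme: delayed control of the drift (\cite{gm}); delayed control of the volatility (\cite{ff}, \cite{zx}); delayed observation (\cite{sz}); investment with delayed prices (\cite{dol}, \cite{dz}). Our starting point is the work of \cite{lm}, who study $dX_t=\alpha_{t-d}(b\,dt+\sigma dW_t)$ through a system of Riccati equations and apply it to the Markowitz problem.

White noise stands for a disturbance with a short correlation time $\eps$. For uncontrolled systems this idealization is justified by \cite{wz} and \cite{pk}, and \cite{hmw} treat a joint limit of small delay and small correlation time. For a control acting on the drift it is justified by \cite{kr} and, with rough paths, by \cite{psy}. A control that multiplies the noise raises a new difficulty. If $\dot X_t=\alpha_t\eta_t$ and $\eta$ is a function of size $\eps^{-1/2}$, then $\alpha_t=\operatorname{sign}\eta_t$ produces an unbounded drift. A related degeneracy is known in pathwise control, see \cite{dfg} and \cite{ac}, where it is removed by restricting or penalizing the variation of the control.

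An execution delay is a natural remedy, since the controller must then commit before she sees the noise. From this angle, the delay of \cite{lm} is what allows a model of controlled volatility to describe a physical system. Two questions follow. How long must the delay be? And which equation describes a controller who is just fast enough to profit from the colour of the noise?\\

\noindent\textbf{Main contributions.} We work with Gaussian moving average noise, bounded regular coefficients and a compact action set, see (H1)--(H2) below. The dimension is arbitrary, and neither convexity nor ellipticity is assumed. Let $\kappa_\eps$ be the standard deviation of the forecast of the noise at lead $d$, and let $\eps,d\to0$.
\begin{itemize}
\item If $\kappa_\eps$ is bounded, the value is asymptotic to the solution of an effective Bellman equation (Theorem \ref{T:main}). Its Hamiltonian is the value of an ergodic problem in which the controller balances the drift gained by following the forecast against the variance and the drift created by her own oscillations.
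\item If $\kappa_\eps\to\kappa\in(0,\infty)$ and the tail of the kernel has a decay rate $\mu\in[0,\infty)$, the forecast enters the limit only through $(\kappa,\mu)$ (Theorem \ref{T:limit}).
\item If $\kappa_\eps\to\infty$ and a controllability condition holds, the problem collapses (Theorem \ref{T:collapse}). The critical delay is $\frac\eps2\log\frac1\eps+O(\eps)$ for Ornstein--Uhlenbeck noise, so a delay of any fixed number of correlation times is too short.
\item For Ornstein--Uhlenbeck noise we compute the limit of the problem of \cite{lm}, with unbounded controls, in each of these regimes and for a fixed delay (Theorem \ref{T:mv}).
\end{itemize}
To our knowledge, the critical equations have not been identified before. Effective Hamiltonians given by ergodic problems are familiar from singular perturbations, see \cite{ab}. Here there is in general no finite dimensional fast state, and we argue by verification. We borrow two tools: Gaussian integration by parts in the form of \cite{nov}, and the approximation theorems of \cite{k99,k00}. For nonlinear problems we do not treat a fixed positive delay, nor the regime $\kappa_\eps\to\infty$ without controllability.\\

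\noindent\textbf{Outline of the paper.} Section \ref{S:form} sets up the problem and derives the effective Hamiltonian formally. Section \ref{S:verif} contains the convergence theorems, and Section \ref{S:mv} the application to portfolio selection. Two propositions are proved in the appendices.\\

\noindent\textbf{Notations.} We write $\|\cdot\|_q$ for the $L^q$ norm of a function of time. Kernels vanish on $(-\infty,0)$, and $h_\eps=\eps^{-1}h(\cdot/\eps)$ for any kernel $h$. Limits and $o(1)$ terms refer to $\eps\to0$, and the delay $d$ may depend on $\eps$. Constants $C$ depend neither on $\eps$ nor on the control. We set $\psi(y)=1-e^{-|y|^2}$, which is comparable to $|y|^2\wedge1$.

\section{Formulation of the problem and formal derivation}\label{S:form}

Let $W$ be a two-sided Brownian motion in $\R^m$, and let $\Fcal_t$ be generated by its increments before $t$. The noise is a progressively measurable version of
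\[
\eta_t=\int_{-\infty}^t h_\eps(t-s)\,dW_s .
\]
A control is a progressively measurable process $(\alpha_t)_{t\ge0}$ with values in a set $A$. We fix $a_0\in A$, put $\alpha_t=a_0$ for $t<0$, and write $u_t=\alpha_{t-d}$ for the action executed at time $t$. The state in $\R^n$ and the value are
\begin{gather}
\dot X_t=b(X_t,u_t)+\sum_{i=1}^m\sigma_i(X_t,u_t)\eta^i_t,\qquad X_0=x,\label{state}\\
V^\eps(x)=\inf_\alpha\E\Big[\int_0^Tf(X_t,u_t)\,dt+g(X_T)\Big].\nonumber
\end{gather}
The following assumptions hold everywhere except in Section \ref{S:mv}, where (H2) is dropped.
\begin{itemize}
\item[(H1)] The kernel $h$ is real valued, $\int_0^\infty(1+r^2)h(r)^2dr<\infty$ and $\int_0^\infty h(r)\,dr=1$.
\item[(H2)] $A$ is a compact metric space and $b,\sigma,f,g$ are bounded and continuous. Uniformly in the action, $b,f,g$ are Lipschitz in $x$, and $\sigma$ has bounded continuous $x$-derivatives up to order three.
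\end{itemize}
Under (H1), $h$ is integrable. So is the covariance $R(v)=\int_0^\infty h(r)h(r+v)\,dr$, and $\int_0^\infty R=\frac12$. The central objects are
\begin{equation}\label{kappa}
k_\eps=\eps^{-1/2}h(d/\eps+\cdot)\ \text{ on }\R_+,\qquad \kappa_\eps^2=\|k_\eps\|_2^2=\frac1\eps\int_{d/\eps}^\infty h(r)^2dr .
\end{equation}
Each coordinate of the forecast $\E[\eta_t|\Fcal_{t-d}]$ has variance $\kappa_\eps^2$. In the fast time $t/\eps$, the forecast is a moving average with kernel $k_\eps$.

\begin{remark}
For the Ornstein--Uhlenbeck kernel $h(r)=e^{-r}$ we have $\kappa_\eps^2=e^{-2d/\eps}/(2\eps)$, which equals $e^{-2y}/2$ when $d=\frac\eps2\log\frac1\eps+y\eps$. If $h(r)\sim cr^{-\nu}$ with $c>0$ and $\nu>3/2$, then $\kappa_\eps$ is of order one when $d$ is of order $\eps^{(2\nu-2)/(2\nu-1)}$.
\end{remark}

Let us first argue informally. Write $\Vs_i(a)=\sigma_i(\cdot,a)\cdot\nabla$, so that the noise contributes $\sum_i\eta^i_t\Vs_i(u_t)\varphi(X_t)$ to the derivative of $\varphi(X_t)$. The forecast is known when $u_t$ is chosen, and it acts as an observed random drift of size $\kappa_\eps$. The forecast error is independent of $u_t$, but it is correlated with $X_t$ through the recent motion of the state. This correlation suggests the term
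\[
\sum_i\int_0^\infty R(v)\,\Vs_i(u_{t-\eps v})\Vs_i(u_t)\varphi(X_t)\,dv .
\]
For a slow control it is the Stratonovich operator $\frac12\sum_i\Vs_i(u_t)^2$. A control that follows the forecast need not be slow, so the two effects have to be optimized jointly.

For $x,p\in\R^n$ and a symmetric matrix $M$, set
\[
Q(a,a')=\sum_i\Big\{\sigma_i(x,a)^\top M\sigma_i(x,a')+p\cdot D_x\sigma_i(x,a')\sigma_i(x,a)\Big\}.
\]
This is $\sum_i\Vs_i(a)\Vs_i(a')\varphi(x)$ when $D\varphi(x)=p$ and $D^2\varphi(x)=M$. For an integer $N\ge1$, a path of actions $a$ and a signal $Z$ in $\R^m$, define
\[
\Ccal_N(a,Z;x,p,M)=\frac1N\int_0^N\Big\{f(x,a_t)+p\cdot\big(b(x,a_t)+\sigma(x,a_t)Z_t\big)+\int_0^tR(t-s)Q(a_s,a_t)\,ds\Big\}dt .
\]

\begin{definition}\label{D:cell}
Let $k\in L^2(\R_+)$, let $B$ be a two-sided Brownian motion in $\R^m$, and let $Z^k_t=\int_{-\infty}^tk(t-s)\,dB_s$. A \emph{cell control} is an $A$-valued process on $[0,N]$ that is progressively measurable for the filtration of all past increments of $B$. We set
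\[
H_k^N(x,p,M)=\inf_a\E\,\Ccal_N(a,Z^k;x,p,M),\qquad H_k=\lim_{N\to\infty}H^N_k,
\]
where the infimum runs over cell controls. We call $H_k$ the \emph{effective Hamiltonian}.
\end{definition}

The next section shows that the limit exists and makes the derivation rigorous.

\section{Verification and convergence results}\label{S:verif}

\subsection{The effective equation}

Let $\Hf_K$ be the class of Hamiltonians of the form
\[
H(x,p,M)=\inf_{\theta\in\Theta}\Big\{f^\theta(x)+\beta^\theta(x)\cdot p+\tfrac12\tr\big(\Sigma^\theta(x)\Sigma^\theta(x)^\top M\big)\Big\},
\]
where $f^\theta,\beta^\theta,\Sigma^\theta$ are bounded by $K$ and $K$-Lipschitz. Put $\omega(N)=\int_0^\infty|R(v)|(1\wedge v/N)\,dv$, which tends to $0$ as $N\to\infty$.

\begin{proposition}\label{P:cell}
The limit $H_k$ exists. For a constant $C$ depending only on $\sigma$,
\begin{equation}\label{cellest}
|H_k-H_k^N|\le C\omega(N)(|p|+|M|),\qquad |H^N_k-H^N_{k'}|\le C\|k-k'\|_2|p| .
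\end{equation}
Each class $\Hf_K$ is closed under pointwise limits. Moreover $H_k^N,H_k\in\Hf_K$, where $K$ depends only on the data and on an upper bound for $\|k\|_2$.
\end{proposition}
\begin{proof}
See Appendix \ref{A:cell}.
\end{proof}

For $H\in\Hf_K$, let $v[H]$ be the value function of the diffusion control problem with coefficients $(f^\theta,\beta^\theta,\Sigma^\theta)$ and terminal cost $g$. It is the unique bounded uniformly continuous viscosity solution of
\begin{equation}\label{hjb}
\partial_tv+H(x,Dv,D^2v)=0,\qquad v(T,\cdot)=g,
\end{equation}
see \cite{fs}. Let $L^\theta$ be the generator with coefficients $(\beta^\theta,\Sigma^\theta)$. Let $S^\theta_tw$ be the cost of using the constant control $\theta$ for a time $t$, with terminal cost $w$. We use two published results. Their constants depend only on $K,T,n$, the bound and Lipschitz constant of $g$, and the tolerance $\delta>0$.
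\begin{itemize}
\item[(K1)] There is a smooth $\varphi$ on $[0,T]\times\R^n$ with $|\varphi-v[H]|\le\delta$ and $\partial_t\varphi+H(x,D\varphi,D^2\varphi)\ge0$, whose derivatives up to order three are bounded by a constant $C_\delta$. It is obtained by shaking the coefficients and mollifying the value function \citep{k00}.
\item[(K2)] There is an integer $J$ such that the recursion $w_J=g$, $w_j=\inf_\theta S^\theta_{T/J}w_{j+1}$ gives $w_0\le v[H](0,\cdot)+\delta$ \citep{k99}. The functions $w_j$ and $S^\theta_{T/J}w_{j+1}$ are uniformly bounded and Lipschitz.
\end{itemize}
Applying It\^o's formula to the function in (K1) along the trajectories of a second problem gives a stability estimate. For $H,H'\in\Hf_K$ and every $\delta>0$,
\begin{equation}\label{stab}
|H-H'|\le\rho\,(|p|+|M|)\quad\Longrightarrow\quad |v[H]-v[H']|\le2\delta+C_\delta\rho .
\end{equation}

\subsection{An approximate Dynkin formula}

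Choose a window $\ell=\ell_\eps$ such that
\begin{equation}\label{window}
\ell/\sqrt\eps\to0,\qquad \frac1\eps\int_{\ell/\eps}^\infty h(r)^2dr\to0 .
\end{equation}
This is possible by (H1). Indeed, for $\ell=c\sqrt\eps$ the second quantity is at most $c^{-2}\int_{c/\sqrt\eps}^\infty r^2h^2dr$, and we let $c$ decrease to zero slowly. Since the law of $\sqrt\eps\,\eta_t$ is a fixed Gaussian law, Jensen's inequality gives
\begin{equation}\label{small}
\E e^{c\Delta_t}\le \E e^{2c\ell(1+|\eta_0|)}\to1\quad\text{for all }c>0,\qquad\text{where }\Delta_t=\int_{t-2\ell}^t(1+|\eta_r|)\,dr .
\end{equation}
Thus, whatever the control, the state moves by $o(1)$ in every $L^q(\Omega)$, $q<\infty$, during a time $2\ell$. We introduce truncated versions of the forecast and of the covariance,
\[
\zeta_t=\int_{t-d-\ell}^{t-d}h_\eps(t-s)\,dW_s,\qquad R^\eps(v)=\int_0^{((d\wedge\ell)/\eps-v)^+}h(r)h(r+v)\,dr,
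\]
and the random operator
\[
\Lcal_t=b(\cdot,u_t)\cdot\nabla+\sum_i\zeta^i_t\Vs_i(u_t)+\sum_i\int_0^\infty R^\eps(v)\Vs_i(u_{t-\eps v})\Vs_i(u_t)\,dv .
\]
Note that $\E|\zeta_t|^2\le m\kappa_\eps^2$ and $\|R^\eps\|_1\le\|h\|_1^2$.

\begin{proposition}\label{P:dynkin}
There is $e(\eps)\to0$ such that the following holds for all $d\ge0$ and $0\le s\le s'\le T$. Let $u$ be a progressively measurable $A$-valued process whose restriction to $[s,s']$ is progressively measurable for $(\Fcal_{t-d})$, and let $X$ solve \eqref{state}. Let $\varphi(t,x)$ be an $\Fcal_s$-measurable random $C^1$ function, with $\varphi$ and $\partial_t\varphi$ bounded, whose $x$-derivatives of orders one to three are bounded by $K'$. Then
\[
\Big|\E\Big[\varphi(s',X_{s'})-\varphi(s,X_s)-\int_s^{s'}(\partial_t+\Lcal_t)\varphi(t,X_t)\,dt\Big]\Big|\le K'e(\eps).
\]
\end{proposition}
\begin{proof}
See Appendix \ref{A:dynkin}.
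\end{proof}

Taking $\varphi=\psi((\cdot-X_s)/\Gamma)$ with $\Gamma\ge1$, we obtain
\begin{equation}\label{modulus}
\E\,\psi\big((X_{s'}-X_s)/\Gamma\big)\le C(1+\kappa_\eps)(s'-s)/\Gamma+Ce(\eps).
\end{equation}

\subsection{Critical and longer delays}

\begin{theorem}\label{T:main}
Assume (H1)--(H2). If $d\to0$ and $\kappa_\eps$ stays bounded, then
\[
\sup_{x\in\R^n}\big|V^\eps(x)-v[H_{k_\eps}](0,x)\big|\to0 .
\]
\end{theorem}

\begin{proof}
Put $\tilde k=k_\eps1_{[0,\ell/\eps]}$, so that $\|k_\eps-\tilde k\|_2\to0$ by \eqref{window}. Fix $N$, and let $\tilde H=H^N_{\tilde k}$ and $\tilde v=v[\tilde H]$. All the Hamiltonians involved belong to a class $\Hf_K$ with $K$ independent of $\eps$ and $N$. By \eqref{cellest} and \eqref{stab}, it suffices to show that for every $\delta>0$
\begin{equation}\label{goal}
\limsup_{\eps\to0}\sup_x|V^\eps(x)-\tilde v(0,x)|\le4\delta+C_\delta\,\omega(N),
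\end{equation}
with $C_\delta$ independent of $N$.

Let $\Theta$ be the set of cell controls that use only the increments of $B$ after $-\ell/\eps$. On $[0,N]$ the signal $Z^{\tilde k}$ depends on these increments only. Conditioning on the earlier ones shows that the infimum defining $\tilde H$ may be restricted to $\Theta$. We represent $\tilde H$ with this parameter set and the coefficients \eqref{coeff}.

\smallskip\noindent\textit{Step 1: averaging over short blocks.} Let $u$ be any delayed control. Let $\varphi$ be bounded and $\Fcal_s$-measurable, with all derivatives in $(t,x)$ up to order three bounded by $K'$. Cut $[s+d+\ell,s']$ into blocks $[\tau,\tau+N\eps)$, leaving a remainder shorter than $N\eps$. For each block put $\tau^-=\tau-d-\ell$ and
\[
a^\tau_v=u_{\tau+\eps v},\qquad Z^\tau_v=\zeta_{\tau+\eps v},\qquad B^\tau_v=\eps^{-1/2}(W_{\tau-d+\eps v}-W_{\tau-d}).
\]
Then $a^\tau$ is a cell control for the Brownian motion $B^\tau$, and $Z^\tau$ is the corresponding signal $Z^{\tilde k}$. The increments of $B^\tau$ after $-\ell/\eps$ are independent of $\Fcal_{\tau^-}$. Let $\xi_\tau$ be the value of $(x,D\varphi,D^2\varphi)$ at $(\tau^-,X_{\tau^-})$. We claim that
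\begin{equation}\label{avg}
\begin{split}
&\E\Big[\varphi(s',X_{s'})-\varphi(s,X_s)+\int_s^{s'}f(X_t,u_t)\,dt\Big]\\
&\qquad=N\eps\sum_\tau\E\big[\partial_t\varphi(\tau^-,X_{\tau^-})+\Ccal_N(a^\tau,Z^\tau;\xi_\tau)\big]+r,\qquad |r|\le CK'\omega(N)+o(1),
\end{split}
\end{equation}
where, for fixed $N$ and $K'$, the $o(1)$ is uniform in $u,\varphi$ and $x$.

To see this, start from Proposition \ref{P:dynkin} and make four changes. First, discard the times outside the blocks. Their total length tends to zero and the integrand is bounded in $L^1(\Omega)$. Second, replace $R^\eps$ by $R$. We have
\[
\int_0^\infty|R-R^\eps|\le\|h\|_1\int_{(d\wedge\ell)/\eps}^\infty|h|\to0
\]
by dominated convergence, since $\int_{(d\wedge\ell)/\eps}^\infty h^2\le C\eps$. Third, replace $(t,X_t)$ by $(\tau^-,X_{\tau^-})$ on each block. The integrand changes by at most $C(1+K')(1+|\zeta_t|)(t-\tau^-+|X_t-X_{\tau^-}|\wedge1)$, whose expectation is $o(1)$ by \eqref{modulus}. Finally, discard the lags $v$ for which $t-\eps v<\tau$. On average over a block this costs at most $CK'N^{-1}\int_0^N\int_t^\infty|R(v)|\,dv\,dt=CK'\omega(N)$. This proves \eqref{avg}.

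\smallskip\noindent\textit{Step 2: lower bound.} Take $[s,s']=[0,T]$ and let $\varphi$ be given by (K1) for $\tilde H$. Conditionally on $\Fcal_{\tau^-}$, the triple $\xi_\tau$ is constant and $a^\tau$ is an element of $\Theta$. Hence
\[
\E[\Ccal_N(a^\tau,Z^\tau;\xi_\tau)\,|\,\Fcal_{\tau^-}]\ge\tilde H(\xi_\tau),
\]
and every term of the sum in \eqref{avg} is nonnegative. Since $|\varphi-\tilde v|\le\delta$, we get $V^\eps(x)\ge\tilde v(0,x)-2\delta-C_\delta\omega(N)-o(1)$.

\smallskip\noindent\textit{Step 3: upper bound.} Take $J$ and $w_j$ from (K2) for $\tilde H$, and let $t_j=jT/J$. By the uniform Lipschitz bounds, there are Borel maps $\theta_j:\R^n\to\Theta$ with countably many values such that
\[
S^{\theta_j(y)}_{T/J}w_{j+1}(y)\le w_j(y)+\delta/J,\qquad y\in\R^n.
\]
Apply (K1) to the single generator $L^\theta$ with costs $-f^\theta$ and $-w_{j+1}$, and change signs. This gives functions $\varphi^{j,\theta}$ on $[t_j,t_{j+1}]\times\R^n$, with derivatives bounded by $C_\delta$, such that
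\[
\partial_t\varphi^{j,\theta}+L^\theta\varphi^{j,\theta}+f^\theta\le0,\qquad |\varphi^{j,\theta}(t,\cdot)-S^\theta_{t_{j+1}-t}w_{j+1}|\le\delta/J .
\]
We build a control recursively in $j$. On each block of $[t_j+d+\ell,t_{j+1}]$, run the cell control $\theta=\theta_j(X_{t_j})$ with the Brownian motion $B^\tau$. Outside the blocks use $a_0$. On a block, $u_t$ depends only on $X_{t_j}$ and on increments before $t-d\ge t_j$, so the delay is respected.

Use \eqref{avg} on $[t_j,t_{j+1}]$ with the $\Fcal_{t_j}$-measurable function $\varphi=\varphi^{j,\theta}$. By independence,
\[
\E[\Ccal_N(a^\tau,Z^\tau;\xi_\tau)\,|\,\Fcal_{\tau^-}]=(f^\theta+L^\theta\varphi)(\tau^-,X_{\tau^-}),
\]
so every term of the sum is nonpositive. Therefore
\[
\E\Big[\int_{t_j}^{t_{j+1}}f(X_t,u_t)\,dt+w_{j+1}(X_{t_{j+1}})\Big]\le\E\,w_j(X_{t_j})+3\delta/J+C_\delta\omega(N)+o(1).
\]
We sum over $j$ and use $w_0\le\tilde v(0,\cdot)+\delta$. As $J$ does not depend on $\eps$ or $N$, this completes the proof of \eqref{goal}.
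\end{proof}

We now identify the limit. Say that $h$ has \emph{tail rate} $\mu\in[0,\infty)$ if $h>0$ near infinity and
\begin{equation}\label{tail}
\lim_{r\to\infty}h(r+t)/h(r)=e^{-\mu t},\qquad t>0 .
\end{equation}
The Ornstein--Uhlenbeck kernel has rate $1$, and power laws have rate $0$. For $\mu>0$, let $H_{\kappa,\mu}=H_k$ with $k(t)=\kappa\sqrt{2\mu}\,e^{-\mu t}$. For $\mu=0$, let $H_{\kappa,0}$ be the average, over a standard Gaussian vector $y\in\R^m$, of the Hamiltonian $H_0$ (the case $k=0$) computed with the drift $b+\kappa\sigma y$.

\begin{theorem}\label{T:limit}
Assume (H1)--(H2), $d\to0$ and $\kappa_\eps\to\kappa<\infty$.
\begin{enumerate}
\item If $\kappa=0$, then $V^\eps\to v[H_0](0,\cdot)$ uniformly.
\item If $\kappa>0$ and $h$ has tail rate $\mu$, then $V^\eps\to v[H_{\kappa,\mu}](0,\cdot)$ uniformly.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{T:main}, \eqref{cellest} and \eqref{stab}. In the second case $d/\eps\to\infty$, by \eqref{kappa}. Put $\bar k=k_\eps/\kappa_\eps$. For each $t\ge0$, with norms taken on $\R_+$,
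\begin{equation}\label{shift}
\|\bar k(t+\cdot)-e^{-\mu t}\bar k\|_2\le\sup_{r\ge d/\eps}\big|h(r+t)/h(r)-e^{-\mu t}\big|\to0 .
\end{equation}
In particular $\int_0^N\bar k^2\to1-e^{-2\mu N}$. The convergence in \eqref{tail} is locally uniform in $t$, by the uniform convergence theorem \citep[Theorem 1.2.1]{bgt}. These two facts show that $\bar k(t)\to\sqrt{2\mu}\,e^{-\mu t}$ uniformly on $[0,N]$. Define
\[
Y_0=Z_0^{\bar k},\qquad Y_t=e^{-\mu t}Y_0+\sqrt{2\mu}\int_0^te^{-\mu(t-s)}dB_s .
\]
Splitting the integral that defines $Z^{k_\eps}_t$ at time $0$ and using \eqref{shift}, we find $\E\int_0^N|Z^{k_\eps}_t-\kappa Y_t|^2dt\to0$. Hence $|H^N_{k_\eps}-\bar H^N|\le o(1)|p|$, where $\bar H^N=\inf_a\E\,\Ccal_N(a,\kappa Y;\cdot)$.

Let $\Psi(y)$ be the same infimum when $Y_0=y$ and the control uses only the increments after $0$. The vector $Y_0$ is standard Gaussian, and $\bar H^N=\E\Psi(Y_0)$. Here one inequality follows by conditioning on the past. The other follows by a countably valued selection of nearly optimal controls, the cost being Lipschitz in $y$ uniformly in the control. Thus $\bar H^N$ does not depend on $\eps$.

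For $\mu>0$ the same formula represents $H^N_k$ with $k(t)=\kappa\sqrt{2\mu}\,e^{-\mu t}$. For $\mu=0$, $\Psi(y)$ is $H_0^N$ computed with the drift $b+\kappa\sigma y$. In both cases \eqref{cellest} gives $|\bar H^N-H_{\kappa,\mu}|\le C\omega(N)(|p|+|M|)$. The formulas \eqref{coeff} apply to the signal $\kappa Y$, so $\bar H^N$ and its limit $H_{\kappa,\mu}$ lie in some $\Hf_K$. Letting $\eps\to0$ and then $N\to\infty$, we get $|H_{k_\eps}-H_{\kappa,\mu}|\le o(1)(|p|+|M|)$. We conclude by \eqref{stab} and Theorem \ref{T:main}.
\end{proof}

\begin{remark}\label{R:ex}
Let $n=m=1$, $b=\lambda a$, $\sigma=a$, $f=0$ and $h\ge0$, and let $A$ be a nondegenerate compact interval. The coefficient of $M/2$ in $\Ccal_N$ is $N^{-1}\|h*(a1_{[0,N]})\|_2^2$. By Young's inequality it is at most the time average of $a^2$. By the Cauchy--Schwarz inequality it is at least the squared time average of $a$, up to an error that vanishes as $N\to\infty$. Hence $H_0$ is the classical Hamiltonian, and
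\[
H_{\kappa,0}(p,M)=\E\min_{a\in A}\big\{(\lambda+\kappa Y_0)ap+\tfrac12a^2M\big\},\qquad Y_0\sim\mathcal N(0,1).
\]
For every kernel $k$ we have $H_k(p,0)=\E\min_a(\lambda+\|k\|_2Y_0)ap$. This is strictly less than $H_0(p,0)$ when $p\neq0$ and $k\ne0$, so the critical equations do differ from the classical one.
\end{remark}

\subsection{Shorter delays}

Let $\mathfrak F$ be the family of vector fields $(2\pi)^{-1/2}(\sigma_i(\cdot,a)-\sigma_i(\cdot,a'))$, and write $e^{rF}$ for the flow of $F$. We consider the controllability condition
\begin{itemize}
\item[(C)] For every $x$, the points $e^{r_qF_q}\cdots e^{r_1F_1}x$ with $q\ge1$, $F_j\in\mathfrak F$ and $r_j>0$ are dense in $\R^n$.
\end{itemize}
The family $\mathfrak F$ is symmetric, so (C) holds if it spans $\R^n$ at every point, as in Remark \ref{R:ex}.

\begin{theorem}\label{T:collapse}
Assume (H1)--(H2) and (C). If $\kappa_\eps\to\infty$, in particular if $d=0$, then for every $x$
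\[
V^\eps(x)\to T\inf_{\R^n\times A}f+\inf_{\R^n}g .
\]
\end{theorem}

\begin{proof}
Only the upper bound needs a proof. By \eqref{window}, $d\le\ell$ for small $\eps$. The standard deviation $\tilde\kappa$ of $\zeta^i_t$ satisfies $\tilde\kappa\to\infty$ and $\tilde\kappa\ell\le C\ell/\sqrt\eps\to0$.

\smallskip\noindent\textit{Step 1: following a flow.} Let $F\in\mathfrak F$ correspond to $(i,a,a')$, let $r>0$ and put $s'=s+r/\tilde\kappa$. On $[s,s']$ take $u_t=a$ if $\zeta_t^i>0$, and $u_t=a'$ otherwise. Then $\E[\sigma(y,u_t)\zeta_t]=\tilde\kappa F(y)$ for every $y$. The function
\[
\varphi(t,y)=\psi\big(e^{\tilde\kappa(s'-t)F}y-e^{rF}X_s\big)
\]
satisfies $\partial_t\varphi=-\tilde\kappa F\cdot\nabla\varphi$ and $\varphi(s,X_s)=0$. Its space derivatives up to order three are bounded independently of $\eps$. Proposition \ref{P:dynkin} gives
\[
\E\,\varphi(s',X_{s'})=\int_s^{s'}\E\big[(\sigma(X_t,u_t)\zeta_t-\tilde\kappa F(X_t))\cdot\nabla\varphi(t,X_t)\big]dt+o(1).
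\]
The times $t<s+2\ell$ contribute $O(\tilde\kappa\ell)$. At later times, replacing $X_t$ by $X_{t-2\ell}$ changes the expectation by $o(\tilde\kappa)$, in view of \eqref{small}. After this replacement the expectation vanishes, because $\zeta_t$ is independent of $\Fcal_{t-2\ell}$. Thus $X_{s'}-e^{rF}X_s\to0$ in probability.

\smallskip\noindent\textit{Step 2: relocation.} A constant action also respects the longer delay $\ell$. By \eqref{window}, on an interval where the action is constant, \eqref{modulus} therefore holds with $\kappa_\eps$ replaced by $o(1)$.

Let $\mathcal K$ be compact and let $U$ be an open ball. By (C) and compactness, $\mathcal K$ has a finite Borel partition such that the closure of each piece is sent into $U$ by a single composition of flows. The controller observes the piece containing $X_s$, and executes the corresponding sequence of controls from Step 1 starting at time $s+d$. She then uses a constant action until a common deterministic time $s+o(1)$. The displacements during the initial delay and during the final wait vanish in probability, by \eqref{small} and \eqref{modulus}. Applying Step 1 to each of the finitely many sequences, we see that on $\{X_s\in\mathcal K\}$ the state ends in $U$, up to an event of vanishing probability.

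\smallskip\noindent\textit{Step 3: conclusion.} Fix $y,y'\in\R^n$, $a_*\in A$, $\delta\in(0,1)$, $J\ge2$ and $\Gamma\ge1+|x-y|$. Let $\mathcal K$ be the closed ball with centre $y$ and radius $\Gamma+1$. At each time $t_j=jT/J$ with $j<J-1$ and $X_{t_j}\in\mathcal K$, relocate the state to within $\delta$ of $y$. At $t_{J-1}$ do the same with $y'$. In between, use $a_*$. By \eqref{modulus} for constant actions, the probability that some $X_{t_j}$, $j<J$, lies outside $\mathcal K$ is at most $C/\Gamma+o(1)$. The same estimate with $\Gamma=1$ controls the motion between relocations. Hence
\[
\limsup_{\eps\to0}V^\eps(x)\le Tf(y,a_*)+g(y')+C\big(\delta+J^{-1/2}+\Gamma^{-1}\big).
\]
As the parameters are arbitrary, the result follows.
\end{proof}

\begin{remark}
Suppose that (C) holds and that $h$ has tail rate $\mu$. The map $\kappa\mapsto v[H_{\kappa,\mu}](0,x)$ is continuous by \eqref{stab}, and nonincreasing because $V^\eps$ is nondecreasing in $d$. A diagonal argument and Theorem \ref{T:collapse} show that it tends to $T\inf f+\inf g$ as $\kappa\to\infty$. The critical equations therefore describe the whole transition between the two other regimes.
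\end{remark}

\section{Application to the Markowitz problem with execution delay}\label{S:mv}

We return to the model of \cite{lm}, now driven by Ornstein--Uhlenbeck noise: $n=m=1$ and $h(r)=e^{-r}$. Absorbing the volatility into the control and writing $\lambda$ for the risk premium, we consider
\[
X_T=1+\int_d^Tu_t(\lambda+\eta_t)\,dt,\qquad P^\eps=\inf_u\E[X_T^2].
\]
Here $u$ is real valued, progressively measurable for $(\Fcal_{t-d})$, zero before time $d$, and satisfies $\E\int u_t^4dt<\infty$. By the usual projection argument, if $P^\eps<1$ then the infimum of the variance for an expected gain $z$ is $z^2P^\eps/(1-P^\eps)$. So $P^\eps$ determines the efficient frontier. The controls are unbounded and Section \ref{S:verif} does not apply; we use duality instead.

We first record the solution of the white noise problem. Let
\[
\Xi_d(t)=1+\sum_{j\ge1}\frac{\lambda^{2j}\,((t-jd)^+)^j}{j!},
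\]
so that $\Xi_d=1$ on $[0,d]$ and $\Xi_d'(t)=\lambda^2\Xi_d(t-d)$ afterwards. Define the martingale $D^d$ by $D^d=1$ on $[0,d]$ and $dD^d_t=-\lambda D^d_{t-d}\,dW_t$ afterwards. It has moments of all orders.

\begin{lemma}\label{L:white}
Let $0<d<T$. For a square integrable control $u$ with delay $d$, put $X^0_T=1+\int_d^Tu_t(\lambda\,dt+dW_t)$. Then $\E[D^d_TX^0_T]=1$ and $\E[(D^d_T)^2]=\Xi_d(T)$. The minimum of $\E[(X^0_T)^2]$ is attained and equals $1/\Xi_d(T)$.
\end{lemma}
\begin{proof}
We drop the index $d$. The drift and the stochastic integral contribute $\pm\lambda\E\int_d^Tu_tD_{t-d}\,dt$ to $\E[D_TX_T^0]$, and these terms cancel. By It\^o's isometry, $\E[D_t^2]$ solves the equation of $\Xi$. The Cauchy--Schwarz inequality gives $\E[(X_T^0)^2]\ge1/\Xi(T)$. For $u_t=-\lambda D_{t-d}\,\Xi(T-t)/\Xi(T)$,
\[
\Xi(T)X_T^0=\Xi(T)+\int_0^T\Xi(T-t)\,dD_t-\int_0^T\Xi'(T-t)D_t\,dt=D_T,
\]
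so equality holds.
\end{proof}

This is the value denoted by $P_{11}(0)$ in \cite{lm}. The lemma does not need their restriction on the horizon.

\begin{theorem}\label{T:mv}
Let $h(r)=e^{-r}$, so that $\kappa_\eps^2=e^{-2d/\eps}/(2\eps)$.
\begin{enumerate}
\item If $d\to0$ and $\kappa_\eps\to\kappa\in[0,\infty]$, then $P^\eps\to\exp\big(-(\lambda^2+4\kappa^2)T\big)$.
\item If $d\in(0,T)$ is fixed, then $P^\eps\to1/\Xi_d(T)$.
\end{enumerate}
\end{theorem}

The lower bounds use a change of measure under which the noise has finite memory. This idea comes from the work of \cite{dol} and \cite{dz} on exponential utility.

\begin{proof}
Since $P^\eps$ is nondecreasing in $d$, the case $\kappa=\infty$ follows from the finite cases. We assume $\kappa<\infty$ in the first claim, and put $\kappa=0$ in the second.

\smallskip\noindent\textit{Step 1: embedding in an It\^o market.} Take $d_1=d$ for the first claim, and any fixed $d_1\in(0,d)$ for the second. Then $L=d_1/\eps\to\infty$. Define
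\[
\phi(r)=-\frac{2e^r}{e^{2L}-1}1_{[0,L]}(r),\qquad \tilde h=h+h*\phi=\frac{\sinh(L-\cdot)}{\sinh L}1_{[0,L]} .
\]
We have $\|\phi\|_1=2/(e^L+1)\to0$ and $\|\phi\|_2^2/\eps=2/(\eps(e^{2L}-1))\to4\kappa^2$. The kernel $\chi=\sum_{j\ge1}(-\phi)^{*j}$ satisfies $h=\tilde h+\tilde h*\chi$ and $\chi=-\phi-\phi*\chi$. Hence $\|\chi\|_1\to0$ and $\|\chi\|_2^2/\eps\to4\kappa^2$. Put
\[
\Lambda_s=\lambda/\|\tilde h\|_1+\int_{-\infty}^s\chi_\eps(s-r)\,dW_r,\qquad dS_s=dW_s+\Lambda_s\,ds .
\]
Then $\lambda+\eta_t=\int_{t-d_1}^t\tilde h_\eps(t-s)\,dS_s$. As $u_t$ is $\Fcal_{t-d_1}$-measurable, the stochastic Fubini theorem gives
\[
X_T=1+\int_0^T\pi_s\,dS_s,\qquad \pi_s=\int_s^{(s+d_1)\wedge T}\tilde h_\eps(t-s)u_t\,dt .
\]
The process $\pi$ has delay $d-d_1$, vanishes before time $d-d_1$, and satisfies $\|\pi\|_2\le\|u\|_2$.

The process $\Lambda$ is Gaussian in $L^2(0,T)$, and its mean tends to $\lambda$. Its covariance operator has norm at most $\|\chi\|_1^2\to0$ and trace tending to $4\kappa^2T$. Diagonalizing this operator shows that $\|\Lambda\|_2^2\to(\lambda^2+4\kappa^2)T$ in probability, and that $\E\exp(c\|\Lambda\|_2^2)$ is bounded for small $\eps$, for each $c$. Consequently
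\[
\mathcal Z=\exp\Big(-\int_0^T\Lambda\,dW-\tfrac12\|\Lambda\|_2^2\Big)
\]
is the density of a measure $\Q$ under which $S$ is a Brownian motion on $[0,T]$. Each positive or negative moment of $\mathcal Z$ is bounded for small $\eps$. In particular $\E_\Q\|\pi\|_2^2<\infty$, and so $\E[\mathcal ZX_T]=1$.

\smallskip\noindent\textit{Step 2: lower bound in the first claim.} Write $\mathcal Z^2$ as the product of the stochastic exponential of $-2\int\Lambda\,dW$ and of $\exp\|\Lambda\|_2^2$. The first factor has mean one and is bounded in $L^2(\Omega)$. The second converges in $L^2(\Omega)$ to $e^{(\lambda^2+4\kappa^2)T}$. Therefore $P^\eps\ge1/\E[\mathcal Z^2]\to e^{-(\lambda^2+4\kappa^2)T}$.

\smallskip\noindent\textit{Step 3: upper bound in the first claim.} Fix $\rho>0$, let $q=\rho^{-1}1_{[0,\rho]}$, and set
\[
I_t=\frac{W_{t-d}-W_{t-d-\rho\eps}}{\rho\sqrt\eps},\qquad m_\rho=\sqrt2\,\kappa\int_0^\infty q(r)e^{-r}dr,\qquad \nu_\rho=\|q*h\|_2^2 .
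\]
With $\tau=T/J$ and $t_j=j\tau$, consider the gains
\[
G_j=\int_{t_j+d+\sqrt\eps}^{t_{j+1}}\Big(\lambda+\frac{m_\rho}{\nu_\rho}I_t\Big)(\lambda+\eta_t)\,dt .
\]
We have
\[
\E[I_t\eta_{t'}]=\eps^{-1/2}\int_0^\rho q(r)\,h\Big(\frac{d+t'-t}{\eps}+r\Big)dr .
\]
For $t=t'$ this tends to $m_\rho$. In general it lies between $0$ and $\sqrt2\,\kappa_\eps e^{(t-t')/\eps}$, and it vanishes for $t-t'>d+\rho\eps$. By Wick's formula, the covariance of $I_t\eta_t$ and $I_{t'}\eta_{t'}$ is
\[
\E[I_tI_{t'}]\,\E[\eta_t\eta_{t'}]+\E[I_t\eta_{t'}]\,\E[I_{t'}\eta_t].
\]
The double integral of the first term tends to $\tau\nu_\rho$, and that of the second is $O(\kappa_\eps^2(d+\rho\eps))$. Moreover $\int I\,dt\to0$ in $L^2(\Omega)$, the variance of $\int\eta\,dt$ tends to $\tau$, and Wiener chaoses of different orders are orthogonal. Hence the mean and the variance of $G_j$ both tend to $s_\rho\tau$, where $s_\rho=\lambda^2+m_\rho^2/\nu_\rho$.

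On the $j$-th interval of integration, hold the position defining $G_j$ multiplied by $-X_{t_j}/(1+s_\rho\tau)$. This control is admissible and gives $X_T=\prod_j(1-G_j/(1+s_\rho\tau))$. The $G_j$ lie in the chaoses of order at most two, so all their moments are bounded. Deleting from $\eta$ the increments before $t_j$ changes $G_j$ by a quantity whose moments tend to zero, and it makes the $G_j$ independent. Thus $\E[X_T^2]\to(1+s_\rho T/J)^{-J}$. Let $J\to\infty$ and then $\rho\to0$. Since $m_\rho\to\sqrt2\,\kappa$ and $\nu_\rho\to\frac12$, we have $s_\rho\to\lambda^2+4\kappa^2$, and the first claim follows.

\smallskip\noindent\textit{Step 4: fixed delay.} For a bounded step control, $X_T\to X_T^0$ in $L^2(\Omega)$. Such controls are dense among square integrable controls with delay $d$. Lemma \ref{L:white} gives $\limsup P^\eps\le1/\Xi_d(T)$.

Conversely, consider a control with $\E[X_T^2]\le1$. The Burkholder--Davis--Gundy and Doob inequalities under $\Q$, followed by H\"older's inequality, give $\E_\Q\|\pi\|_2^{3/2}\le C\E_\Q|X_T-1|^{3/2}\le C$. The negative moments of $\mathcal Z$ then give $\E\|\pi\|_2^{5/4}\le C$. With $d'=d-d_1$, Lemma \ref{L:white} and H\"older's inequality yield
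\[
\E[D_T^{d'}X_T]=1+\E\Big[D_T^{d'}\int_0^T\pi_s(\Lambda_s-\lambda)\,ds\Big]=1+o(1)
\]
uniformly in the control, because all moments of $\|\Lambda-\lambda\|_2$ tend to zero. Hence $\liminf P^\eps\ge1/\Xi_{d'}(T)$. It remains to let $d_1\to0$.
\end{proof}

\begin{remark}
Treating the forecast as an extra random drift of variance $\kappa^2$ in the white noise model would suggest the rate $\lambda^2+\kappa^2$. The true gain is four times larger. The strategy of Step 3 reacts to the latest observed innovation, so its positions oscillate at frequencies where the noise is weak. This interaction between the forecast and the variance is what the term $R(t-s)Q(a_s,a_t)$ represents in Definition \ref{D:cell}.
\end{remark}

\appendix

\section{Proof of Proposition \ref{P:cell}}\label{A:cell}

\textit{Existence and estimates.} Cut $[0,jN]$ into $j$ blocks of length $N$. The cost $\Ccal_{jN}$ differs from the average of the $j$ costs $\Ccal_N$ of the shifted controls and signals only through the pairs $(s,t)$ lying in different blocks. As $|Q|\le C(|p|+|M|)$, the difference is at most $C\omega(N)(|p|+|M|)$. The controls on the different blocks can be chosen separately, and each block problem is a time shift of the first one. Therefore
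\[
|H_k^{jN}-H_k^N|\le C\omega(N)(|p|+|M|),\qquad j\ge1 .
\]
Comparing $H^N_k$ and $H_k^{N'}$ with $H_k^{NN'}$ shows that the sequence is Cauchy. Letting $j\to\infty$ gives the first estimate in \eqref{cellest}. The second follows from $\E|Z^k_t-Z^{k'}_t|\le\sqrt m\,\|k-k'\|_2$.

\smallskip\noindent\textit{Bellman form.} For a cell control $\theta=(a_t)$ and a signal $Z$, we have $\E\,\Ccal_N=f^\theta+\beta^\theta\cdot p+\frac12\tr(\mathsf a^\theta M)$, where
\begin{equation}\label{coeff}
\begin{split}
f^\theta(x)&=\frac1N\E\int_0^Nf(x,a_t)\,dt,\\
\beta^\theta(x)&=\frac1N\E\int_0^N\Big\{b(x,a_t)+\sigma(x,a_t)Z_t+\sum_i\int_0^tR(t-s)D_x\sigma_i(x,a_t)\sigma_i(x,a_s)\,ds\Big\}dt,\\
\mathsf a^\theta(x)&=\frac1N\sum_i\E\int_0^N\!\!\int_0^NR(|t-s|)\,\sigma_i(x,a_s)\sigma_i(x,a_t)^\top ds\,dt .
\end{split}
\end{equation}
The bounds and Lipschitz constants of $f^\theta$ and $\beta^\theta$ are at most $C(1+\sup_t\E|Z_t|)$. The matrix $\mathsf a^\theta$ is nonnegative because $R(|\cdot|)$ is a covariance function. It is bounded together with its first two derivatives, uniformly in $\theta$ and $N$. Its square root $\Sigma^\theta$ is therefore uniformly bounded and Lipschitz \citep[Theorem 5.2.3]{sv}. Thus $H^N_k\in\Hf_K$.

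\smallskip\noindent\textit{Closedness.} Let $H_j\in\Hf_K$ converge pointwise to $H$. Let $\Theta$ be the set of all locally uniform limits, along subsequences $j\to\infty$, of triples of coefficients of $H_j$. Each element of $\Theta$ defines an affine function of $(p,M)$ that dominates $H$. Given $(x,p,M)$, choose for $H_j$ a triple that is $1/j$-optimal at this point. By the Arzel\`a--Ascoli theorem a subsequence converges to an element of $\Theta$, and this element attains $H(x,p,M)$. Hence $H\in\Hf_K$. In particular $H_k\in\Hf_K$. \qed

\section{Proof of Proposition \ref{P:dynkin}}\label{A:dynkin}

By the chain rule, the quantity to be estimated is $\sum_i\int_s^{s'}E_i(t)\,dt$, where
\[
E_i(t)=\E\Big[(\eta^i_t-\zeta^i_t)F(X_t)-\int_0^\infty R^\eps(v)\,\nabla F(X_t)\cdot\sigma_i(X_t,u_{t-\eps v})\,dv\Big],\qquad F=\Vs_i(u_t)\varphi(t,\cdot).
\]
The function $F$ and its first two derivatives are bounded by $CK'$. The times $t<s+\ell$ contribute at most $CK'\ell/\sqrt\eps$, so we fix $t\ge s+\ell$.

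Let $w=d\wedge\ell$ and $\hat\eta=\int_{t-w}^th_\eps(t-r)\,dW^i_r$. The difference $\eta^i_t-\zeta^i_t-\hat\eta$ involves only lags larger than $\ell$. By \eqref{window} it tends to zero in $L^2(\Omega)$, uniformly in $d$. It remains to compute $\E[\hat\eta F(X_t)]$.

We condition on $\Fcal_{t-w}$. This freezes $\varphi$, $X_{t-w}$ and, because $w\le d$, the whole control on $[t-w,t]$. In particular $F$ is frozen. Shift $dW^i_r$ by $z\,h_\eps(t-r)\,dr$ on $[t-w,t]$. On this interval the noise $\eta^i_r$ is shifted by $z\varrho(r)$, where
\[
\varrho(r)=\int_{t-w}^rh_\eps(r-r')h_\eps(t-r')\,dr'=\eps^{-1}R^\eps\big((t-r)/\eps\big).
\]
Let $X^z$ be the state driven by the shifted noise. The Cameron--Martin formula gives
\[
\E[F(X^z_t)\,|\,\Fcal_{t-w}]=\E\big[F(X_t)\exp\big(z\hat\eta-\tfrac12z^2\E[\hat\eta^2]\big)\,\big|\,\Fcal_{t-w}\big].
\]
By Gronwall's lemma, $|\partial_zX_t^z|\le Ce^{C\Delta_t}$ for $|z|\le1$, and this bound is integrable by \eqref{small}. We may thus differentiate at $z=0$ and take expectations:
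\[
\E[\hat\eta F(X_t)]=\E\int_{t-w}^t\nabla F(X_t)\cdot\Phi_{t,r}\,\sigma_i(X_r,u_r)\,\varrho(r)\,dr,
\]
where $\Phi_{t,r}$ is the Jacobian of the flow of \eqref{state} for the frozen control. For $r\in[t-w,t]$ we have $|\Phi_{t,r}-\mathrm{Id}|\le e^{C\Delta_t}-1$ and $|X_r-X_t|\le C\Delta_t$. Since $\int|\varrho|\le\|h\|_1^2$, replacing $\Phi_{t,r}$ by the identity and $X_r$ by $X_t$ costs at most $CK'\,\E[e^{C\Delta_t}-1]$, which tends to zero by \eqref{small}. After the substitution $r=t-\eps v$, the resulting expression cancels the second term of $E_i(t)$. All the error bounds are proportional to $K'$ and independent of $d$, $t$ and the control. \qed

\end{document}
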